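# Approximate D-optimal Experimental Design with Arbitrary Convex Constraints: A Multiplicative Algorithm with a Constraint-Independent Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a model has $m$ parameters and that the weights of a design on $n$ points must lie in a compact convex set containing a strictly positive design. We study the multiplicative algorithm for D-optimality in which each step is followed by a re-normalization, defined by maximizing a weighted sum of logarithms over the feasible set. We prove that the weights converge to an optimal design and that, from a canonical start, the efficiency after $t$ iterations is at least $(m/n)^{1/(t+1)}$, whatever the constraints. This establishes the convergence of the re-normalization heuristic for stratified designs. It also supplies a counterpart for simultaneous size and cost constraints, where the re-normalization reduces to one scalar equation.

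For any number $k$ of linear upper bounds with non-negative coefficients, we give a fully explicit variant. In exact arithmetic, it attains efficiency $1-\varepsilon$ with $O(\ell/\varepsilon)$ evaluations of the variance function and $O(\ell^4/\varepsilon)$ products with the constraint matrix, where $\ell=\log(8nk/\varepsilon)$. For A-optimality and the other criteria $\operatorname{tr}\mathbf M^{-r}$, $r>0$, we prove monotonic convergence of an analogous algorithm, without a rate.

## 1. Introduction

Suppose that the trials of an experiment are to be allocated to a finite design space $\mathcal X:=\{1,\dots,n\}$, and that the allocation is described by a vector $\mathbf w$ of non-negative real weights. Let $\mathbf f(1),\dots,\mathbf f(n)$ be non-zero regressors that span $\mathbb R^m$. The information matrix, the criterion of D-optimality and, for a non-singular $\mathbf M(\mathbf w)$, the variance function are

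$$
\mathbf M(\mathbf w):=\sum_{x}w_x\mathbf f(x)\mathbf f^\top(x),\qquad \phi(\mathbf w):={\det}^{1/m}\mathbf M(\mathbf w),\qquad d_x(\mathbf w):=\mathbf f^\top(x)\mathbf M^{-1}(\mathbf w)\mathbf f(x).
$$

The criterion $\phi$ is concave and homogeneous of degree one.

The classical theory restricts only the sum of the weights. Harman and Benková [13] restrict both the size and the cost of the experiment,

$$
\sum_x w_x\le 1,\qquad \sum_x c_xw_x\le 1, \tag{1}
$$

where $c_x>0$, and they also treat the version with two equalities. Other experiments prescribe the total weights of strata [11], cap individual weights, or draw on many limited resources at once [12]. The last situation is described by *resource constraints*

$$
\mathbf A\mathbf w\le \mathbf 1_k, \tag{2}
$$

where $\mathbf A$ is a non-negative $k\times n$ matrix with no zero row or column.

To cover all these cases, let $\mathbb Q\subset[0,\infty)^n$ be any compact convex set containing a positive vector, that is, a vector whose components are all strictly positive. The problem is to find

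$$
\mathbf w^*\in\operatorname{argmax}\{\phi(\mathbf w):\mathbf w\in\mathbb Q\}. \tag{3}
$$

The matrix $\mathbf M(\mathbf w^*)$ is non-singular, and it is the same for all solutions because $\log\det$ is strictly concave. We write $\operatorname{eff}(\mathbf w):=\phi(\mathbf w)/\phi(\mathbf w^*)$, also when $\mathbf w\notin\mathbb Q$.

If $\mathbb Q$ is the probability simplex, (3) can be solved by the multiplicative algorithm [19, 24], which replaces $\mathbf w$ by the probability vector $\mathbf p(\mathbf w)$ with components

$$
p_x(\mathbf w):=w_xd_x(\mathbf w)/m. \tag{4}
$$

Cohen, Cousins, Lee and Yang [5] showed that the average of $O(\varepsilon^{-1}\log(n/m))$ iterates has efficiency at least $1-\varepsilon$. Chu and Li [4] analyse the last iterate for a wider class of objectives on the simplex. Our aim is to obtain an equally simple method, with an equally strong guarantee, under constraints. The existing approaches are of three kinds.

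The first kind is mathematical programming, in particular determinant maximization [22] and second-order cone programming [18]. These methods accept general linear constraints, but they become expensive in time and memory for large $n$.

The second kind consists of general first-order methods. The vertex-direction algorithm [6] maximizes a linear function over $\mathbb Q$ in each step, and the analysis in [25] gives an iteration bound with leading term of order $m/\varepsilon$. The method of relatively smooth optimization [14] has a bound of order $n/(m\varepsilon)$, up to a logarithm. Both bounds are polynomial in a dimension of the problem.

The third kind consists of adaptations of the multiplicative algorithm, such as the Lagrangian method of [20]. For stratified designs, Harman [11] proposed a barycentric algorithm and a faster heuristic, which applies (4) and then rescales each stratum. The convergence of the heuristic was supported only by computations. For size and cost constraints, [13] gives a barycentric algorithm whose step runs over all pairs of one cheap and one expensive point. Section 5 of [13] reports that no counterpart of the heuristic is known for this problem, that the obvious candidate fails in experiments, and that A-optimality remains to be treated.

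We show that a single re-normalization works for every $\mathbb Q$, and that it yields the bound $\varepsilon^{-1}\log(n/m)$ on the number of iterations (Theorem 2). The reason is that the multiplicative algorithm keeps its guarantee when it is run with a different cost vector in every iteration (Theorem 1).

For a large system (2), computing the re-normalization is itself a substantial task. We therefore give a variant that consists only of explicit formulas. Its number of steps is $\varepsilon^{-1}$ times a polylogarithmic factor, regardless of the magnitudes of the regressors and of the entries of $\mathbf A$ (Theorem 3). Bounds of this type are known in three boundary cases:

- For $k=1$, the problem is standard D-optimality [5].
- For $m=n$, it is proportionally fair packing, treated by Criado, Martínez-Rubio and Pokutta [7].
- For $m=1$, it is a packing linear program. Here Diakonikolas and Kornowski [9] recently improved the dependence of parallel solvers on the error from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

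We know of no earlier bound of this type for general $k$ and $m$.

Several ingredients are borrowed. The re-normalized step is a minorization step in the sense of the EM algorithm, and we claim no novelty for this idea or for the resulting monotonicity; see [3, 24], and compare [17] for cost-constrained sensor selection. For diagonal information matrices, its convergence falls under the alternating minimization theory of Csiszár and Tusnády [8], whose Kullback–Leibler potential we adapt. A multiplicative update combined with a Kullback–Leibler projection also appears in recent work on private approximation of the John ellipsoid [15]. The explicit variant uses the exponential method of multipliers [21] and the small relative steps familiar from positive linear programming [1, 23].

Section 2 defines the re-normalization and states the basic inequality. Section 3 treats the algorithm for a general $\mathbb Q$, and Section 4 its explicit variant. Section 5 collects further remarks, including the result for other criteria. The proofs are in Section 6.

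The following example shows why the choice of re-normalization matters.

**Example 1.** Let $n=m=3$, let the regressors be the unit vectors, and impose (1) with equalities and $\mathbf c=(1/4,\,7/4,\,4)^\top$. Step (4) maps every positive design to $(1/3,1/3,1/3)^\top$.

The candidate considered in [13] restores feasibility with one factor for the points with $c_x<1$ and another for those with $c_x>1$. Here it always returns $(5/7,1/7,1/7)^\top$.

Divide instead by the components of the mixed cost vector $\mathbf a=\frac13\mathbf 1_3+\frac23\mathbf c=(1/2,\,3/2,\,3)^\top$. The result $(2/3,2/9,1/9)^\top$ is feasible. It is optimal by the inequality of arithmetic and geometric means, because $\mathbf a^\top\mathbf u=1$ for all feasible $\mathbf u$. The first method therefore stays forever at efficiency $(1215/1372)^{1/3}\approx0.96$.

## 2. Theoretical results for D-optimal designs under convex constraints

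We call a positive vector $\mathbf a\in\mathbb R^n$ a *valid cost vector* if

$$
\mathbf a^\top\mathbf u\le1\quad\text{for all }\mathbf u\in\mathbb Q .
$$

Each valid cost vector thus defines a single cost constraint implied by $\mathbb Q$. For a positive probability vector $\mathbf p$, define its *re-normalization* by

$$
\mathbf R(\mathbf p):=\operatorname{argmax}\Big\{\sum_xp_x\log v_x:\ \mathbf v\in\mathbb Q\Big\}. \tag{5}
$$

Problem (5) does not involve the regressors. The symbols $\odot$ and $\oslash$ will denote componentwise multiplication and division.

**Proposition 1.** *The maximizer in (5) exists, is unique and is positive. A positive $\mathbf v\in\mathbb Q$ equals $\mathbf R(\mathbf p)$ if and only if $\mathbf p\oslash\mathbf v$ is a valid cost vector.*

We will use two determinant inequalities known from the theory of Brascamp–Lieb inequalities, cf. [2]. A short proof is included for completeness. Throughout, sums weighted by $p_x(\mathbf u)$ run over the points with $u_x>0$.

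**Lemma 1.** *Let $\mathbf u\ge\mathbf 0_n$ have a non-singular information matrix, and let $\mathbf v$ be positive. Then*

$$
\sum_xp_x(\mathbf u)\log\frac{v_x}{u_x}\le\log\frac{\phi(\mathbf v)}{\phi(\mathbf u)}, \tag{6}
$$

$$
\sum_xp_x(\mathbf u)\log\frac{d_x(\mathbf v)}{d_x(\mathbf u)}\ge\log\frac{\phi(\mathbf u)}{\phi(\mathbf v)}. \tag{7}
$$

Both of our algorithms for D-optimality rest on the next theorem.

**Theorem 1.** *Let $\mathbf w^*$ solve (3), let $\mathbf a$ be a valid cost vector, and let $\theta>0$. Let $\mathbf w$ and $\mathbf v$ be positive vectors, not necessarily feasible, such that $a_xv_x\ge\theta\,p_x(\mathbf w)$ for all $x$. Then*

$$
\sum_xp_x(\mathbf w^*)\log\frac{v_x}{w_x}\ \ge\ \log\theta-\log\operatorname{eff}(\mathbf w). \tag{8}
$$

The vector $\mathbf a$ does not appear in (8). Hence, along a sequence of such steps, the left-hand sides telescope even if the cost vector changes arbitrarily from step to step. The cost vectors need not approach an optimal Lagrange multiplier. We may choose them solely to enforce feasibility, either in every iteration (Section 3) or on average (Section 4).

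## 3. Re-normalized multiplicative algorithm for computing constrained D-optimal designs

Starting from a positive $\mathbf w^{(0)}\in\mathbb Q$, define

$$
\mathbf w^{(t+1)}:=\mathbf R\big(\mathbf p(\mathbf w^{(t)})\big),\qquad t=0,1,2,\dots \tag{9}
$$

Since the regressors are non-zero, $\mathbf p(\mathbf w)$ is positive whenever $\mathbf w$ is. By Proposition 1, all iterates are well defined, positive and feasible.

**Theorem 2.** *Let $\mathbb Q\subset[0,\infty)^n$ be compact and convex, and let $\mathbf w^{(0)}\in\mathbb Q$ be positive. The sequence (9) has the following properties.*

*(i) The values $\phi(\mathbf w^{(t)})$ are non-decreasing.*

*(ii) For every solution $\mathbf w^*$ of (3) and every $t\ge0$,*

$$
\operatorname{eff}(\mathbf w^{(t)})\ge\exp\Big(-\frac1{t+1}\sum_xp_x(\mathbf w^*)\log\frac{w_x^*}{w_x^{(0)}}\Big). \tag{10}
$$

*In particular, if $\mathbf w^{(0)}=\mathbf R(\mathbf 1_n/n)$, then*

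$$
\operatorname{eff}(\mathbf w^{(t)})\ge(m/n)^{1/(t+1)}. \tag{11}
$$

*(iii) The designs $\mathbf w^{(t)}$ converge to a solution of (3), even if the solution is not unique.*

Thus efficiency $1-\varepsilon$ is guaranteed from the canonical start once $t+1\ge\varepsilon^{-1}\log(n/m)$. Theorem 1 also gives the computable bound $\operatorname{eff}(\mathbf w^{(t)})\ge\min_x w_x^{(t)}/w_x^{(t+1)}$, which may allow an earlier stop.

By Proposition 1, computing $\mathbf R(\mathbf p)$ amounts to finding a valid $\mathbf a$ for which $\mathbf p\oslash\mathbf a$ is feasible. For the most common constraints this is easy.

*Stratified designs.* Let $\mathcal X_1,\dots,\mathcal X_k$ partition $\mathcal X$, and let $\mathcal X_j$ be required to have total weight $s_j>0$. The vector with components $a_x=s_j^{-1}\sum_{y\in\mathcal X_j}p_y$ for $x\in\mathcal X_j$ is valid, and $\mathbf p\oslash\mathbf a$ is feasible. Hence (9) becomes

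$$
w_x\ \longmapsto\ s_j\,\frac{w_xd_x(\mathbf w)}{\sum_{y\in\mathcal X_j}w_yd_y(\mathbf w)},\qquad x\in\mathcal X_j .
$$

This is the re-normalization heuristic of [11]. By Theorem 2, it converges to an optimal design from every positive feasible start.

*Size and cost.* Put $a_x(\mu):=1+\mu(c_x-1)$ and

$$
\psi(\mu):=\sum_x\frac{p_x(c_x-1)}{1+\mu(c_x-1)} .
$$

On the interval where $\mathbf a(\mu)$ is positive, $\psi$ is non-increasing. The design $\mathbf v=\mathbf p\oslash\mathbf a(\mu)$ satisfies

$$
\mathbf c^\top\mathbf v-\mathbf 1_n^\top\mathbf v=\psi(\mu),\qquad(1-\mu)\mathbf 1_n^\top\mathbf v+\mu\,\mathbf c^\top\mathbf v=1 .
$$

For the inequalities (1), $\mathbf a(\mu)$ is valid for all $\mu\in[0,1]$. We obtain $\mathbf v=\mathbf R(\mathbf p)$ by taking $\mu=0$ if $\psi(0)\le0$, taking $\mu=1$ if $\psi(1)\ge0$, and otherwise taking the root of $\psi$ in $(0,1)$.

For the version with equalities, assume that $\min_xc_x<1<\max_xc_x$. Every positive $\mathbf a(\mu)$ is then valid. The function $\psi$ falls from $+\infty$ to $-\infty$ on the corresponding interval, and we take its root. The resulting weights have the form familiar from empirical likelihood [16].

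An evaluation of $\psi$ takes $O(n)$ operations, whereas the barycentric step of [13] involves up to $n^2/4$ pairs of points. Points with $c_x=1$ need no separate treatment.

*Designs without replication.* The relaxation of choosing $N<n$ distinct points has the constraints $\sum_xw_x=1$ and $w_x\le1/N$. Here $R_x(\mathbf p)=\min\{1/N,\,p_x/\mu\}$, where $\mu>0$ makes the sum equal to one. From the uniform start, (10) gives efficiency at least $(N/n)^{1/(t+1)}$, which depends only on the sampling fraction.

## 4. Explicit algorithm for computing D-optimal resource constrained designs

Now let $\mathbb Q=\{\mathbf w\ge\mathbf 0_n:\mathbf A\mathbf w\le\mathbf 1_k\}$. We assume that every column of $\mathbf A$ sums to one. This is no restriction: if column $x$ has sum $\alpha_x$, divide it by $\alpha_x$, divide $\mathbf f(x)$ by $\sqrt{\alpha_x}$, and use the weights $\alpha_xw_x$.

For every positive probability vector $\boldsymbol\pi\in\mathbb R^k$ of resource prices, $\mathbf A^\top\boldsymbol\pi$ is a valid cost vector. The algorithm raises the prices of the resources that have been used most. It thereby replaces (5) with a soft version that can be solved by a short multiplicative iteration.

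Given $\varepsilon\in(0,1)$, set

$$
\eta:=\varepsilon/8,\qquad L:=4\log(k/\eta),\qquad T:=\lceil\eta^{-1}\log(nkL)\rceil,\qquad\mathbf w^{(0)}:=\mathbf 1_n/n .
$$

For $t=0,\dots,T-1$, perform the following steps.

**Step 1.** Let $\boldsymbol\lambda$ be the probability vector with $\lambda_j$ proportional to $\exp\big(\sum_{i=0}^t(\mathbf A\mathbf w^{(i)})_j\big)$. Put

$$
\rho_j:=\lambda_j+\eta/k,\qquad q_x:=p_x(\mathbf w^{(t)})+\eta/n,\qquad\mathbf v:=\mathbf q .
$$

**Step 2.** Let $\boldsymbol\pi$ be the probability vector with $\pi_j$ proportional to $\rho_j\exp((\mathbf A\mathbf v)_j)$. Put $\mathbf g:=\mathbf v\odot\mathbf A^\top\boldsymbol\pi$.

**Step 3.** If $|g_x-q_x|\le\eta q_x$ for all $x$, put $\mathbf w^{(t+1)}:=\mathbf v$ and proceed to the next $t$. Otherwise update all components by

$$
v_x\ \longmapsto\ v_x\Big(1+\frac1{2L}\cdot\frac{q_x-g_x}{q_x+g_x}\Big) \tag{12}
$$

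and return to Step 2.

The output is the feasible design

$$
\widehat{\mathbf w}:=\frac{\overline{\mathbf w}}{\|\mathbf A\overline{\mathbf w}\|_\infty},\qquad\text{where}\quad\overline{\mathbf w}:=\frac1T\sum_{t=0}^{T-1}\mathbf w^{(t)} .
$$

**Lemma 2.** *For each $t$, the test in Step 3 is passed after at most $\lceil16L^2\log(12nL^2/\eta^3)\rceil$ updates (12), and $\|\mathbf A\mathbf w^{(t+1)}\|_\infty\le L$.*

**Theorem 3.** *Under the resource constraints (2), the output satisfies $\operatorname{eff}(\widehat{\mathbf w})\ge1-\varepsilon$. With $\ell:=\log(8nk/\varepsilon)$, the algorithm evaluates the variance function $O(\ell/\varepsilon)$ times and multiplies a vector by $\mathbf A$ or $\mathbf A^\top$ $O(\ell^4/\varepsilon)$ times. The implied constants are absolute.*

Suppose that $\mathbf A$ has $z$ non-zero entries. In exact arithmetic, with exponentials and logarithms counted as single operations, the total work is

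$$
O\big(\varepsilon^{-1}(nm^2\ell+z\ell^4)\big).
$$

Apart from the input, only $O(n+k+m^2)$ numbers have to be stored.

## 5. Additional remarks

### 5.1. Uniqueness of the re-normalization

Let $\mathbf R'$ be any map from positive probability vectors to $\mathbb Q$ that does not depend on the model. Suppose that, in every model, each positive optimal design is a fixed point of $\mathbf w\mapsto\mathbf R'(\mathbf p(\mathbf w))$. Then $\mathbf R'=\mathbf R$.

To see this, fix $\mathbf p$, put $\mathbf v=\mathbf R(\mathbf p)$, and take the one-parameter model with $f(x)=\sqrt{p_x/v_x}$. Proposition 1 gives $\phi(\mathbf u)\le1=\phi(\mathbf v)$ for all $\mathbf u\in\mathbb Q$, so $\mathbf v$ is optimal. Since $\mathbf p(\mathbf v)=\mathbf p$, it follows that $\mathbf R'(\mathbf p)=\mathbf v$.

### 5.2. Sharpness of the efficiency bound

The order of (11) cannot be improved for algorithm (9), even on the simplex. Fix integers $t,\nu\ge1$, and put $n=m(\nu+1)$ and $\gamma=\nu^{-1/t}$. For each unit vector $\mathbf e_i\in\mathbb R^m$, take one regressor $\mathbf e_i$ and $\nu$ regressors $\sqrt\gamma\,\mathbf e_i$.

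After $t$ steps from the uniform design, each regressor of the second type has $\gamma^t=1/\nu$ times the weight of a regressor of the first type. The efficiency is therefore $(1+\nu^{-1/t})/2$. For large $t$ and $\nu$, the loss is about half of what (11) allows. We do not claim that this rate is optimal among all algorithms.

### 5.3. Bayesian and multi-response D-optimality

Let $\phi(\mathbf w)=\prod_i\det^{\omega_i/m_i}\big(\sum_xw_x\mathbf H_{ix}\big)$, with finitely many weights $\omega_i>0$ summing to one and positive semidefinite $m_i\times m_i$ matrices $\mathbf H_{ix}$. Assume that each $\sum_x\mathbf H_{ix}$ is non-singular and that each $x$ has some $\mathbf H_{ix}\ne\mathbf 0$. Replace $d_x/m$ by $\partial\log\phi/\partial w_x$.

Lemma 1 remains true. Split the matrices into terms of rank one, apply the lemma for each $i$, and average with the weights $\omega_i$. This gives (6) directly. It gives (7) after the terms belonging to the same $x$ are merged by Jensen's inequality.

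The proofs of Theorems 1–3 then apply with one change. The bound $p_x\le1/m$ becomes $p_x\le1$, so $m/n$ in (11) is replaced by $1/n$.

### 5.4. A-optimality and other Kiefer criteria

For $r>0$, consider minimizing $\Psi(\mathbf w):=\operatorname{tr}\mathbf M^{-r}(\mathbf w)$ over $\mathbb Q$, with $\Psi=\infty$ for singular matrices. Put $s:=\max\{r,1\}$ and $\gamma_x(\mathbf w):=\mathbf f^\top(x)\mathbf M^{-r-1}(\mathbf w)\mathbf f(x)$. The counterpart of (9) is

$$
\mathbf w^{(t+1)}:=\operatorname*{argmin}_{\mathbf v\in\mathbb Q}S_t(\mathbf v),\qquad S_t(\mathbf v):=\sum_xw_x^{(t)}\gamma_x(\mathbf w^{(t)})\Big(\frac{w_x^{(t)}}{v_x}\Big)^{s}, \tag{13}
$$

where $S_t(\mathbf v)=\infty$ if $\mathbf v$ is not positive.

**Theorem 4.** *Let $0<r<\infty$, let $\mathbb Q\subset[0,\infty)^n$ be compact and convex, and let $\mathbf w^{(0)}\in\mathbb Q$ be positive. Under (13), the values $\Psi(\mathbf w^{(t)})$ are non-increasing and converge to the minimum of $\Psi$ on $\mathbb Q$.*

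For A-optimality under (1), step (13) multiplies $w_x$ by $\sqrt{\gamma_x(\mathbf w)/(\alpha+\beta c_x)}$, where $\alpha,\beta\ge0$ are the Lagrange multipliers of (13). This provides a multiplicative method for the problem raised in Section 5.6 of [13]. We have not obtained a rate for these criteria.

## 6. Appendix

**Proof of Proposition 1.** The objective of (5), with value $-\infty$ at vectors that are not positive, is upper semicontinuous on the compact set $\mathbb Q$. It is finite at some point and strictly concave where it is finite. Hence it has a unique maximizer, which is positive.

A positive $\mathbf v\in\mathbb Q$ is this maximizer if and only if $\sum_x(p_x/v_x)(u_x-v_x)\le0$ for all $\mathbf u\in\mathbb Q$. Since $\sum_xp_x=1$, this says that $\mathbf p\oslash\mathbf v$ is valid. ∎

**Proof of Lemma 1.** Multiplying all regressors by $\mathbf M^{-1/2}(\mathbf u)$ changes neither the variance functions nor the ratios of criterion values. We may therefore assume that $\mathbf M(\mathbf u)=\mathbf I_m$, so that $d_x(\mathbf u)=\|\mathbf f(x)\|^2$. Write $p_x=p_x(\mathbf u)$.

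Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\mathbf M(\mathbf v)$, with orthonormal eigenvectors $\mathbf z_1,\dots,\mathbf z_m$. Put $b_{ix}:=(\mathbf z_i^\top\mathbf f(x))^2/\|\mathbf f(x)\|^2$. Then

$$
\sum_ib_{ix}=1,\qquad\sum_xmp_xb_{ix}=\mathbf z_i^\top\mathbf M(\mathbf u)\mathbf z_i=1,\qquad\log\frac{\phi(\mathbf v)}{\phi(\mathbf u)}=\frac1m\sum_i\log\mu_i .
$$

Omitting the points with $u_x=0$ from $\mathbf M(\mathbf v)$ gives $\mu_i\ge\sum_xmp_xb_{ix}\,v_x/u_x$. By Jensen's inequality,

$$
\log\mu_i\ge\sum_xmp_xb_{ix}\log(v_x/u_x).
$$

Averaging over $i$ proves (6).

Next, $d_x(\mathbf v)/d_x(\mathbf u)=\sum_ib_{ix}/\mu_i$. The logarithm of this ratio is at least $-\sum_ib_{ix}\log\mu_i$. Multiplying by $p_x$ and summing over $x$ proves (7). ∎

**Proof of Theorem 1.** Write $p_x^*=p_x(\mathbf w^*)$. By assumption,

$$
\frac{v_x}{w_x}\ge\theta\cdot\frac{d_x(\mathbf w)}{d_x(\mathbf w^*)}\cdot\frac{d_x(\mathbf w^*)}{ma_x}.
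$$

Take logarithms and average with the weights $p^*_x$. By (7), the second factor contributes at least $-\log\operatorname{eff}(\mathbf w)$. By Jensen's inequality and the validity of $\mathbf a$, the third factor contributes

$$
\sum_xp_x^*\log\frac{d_x(\mathbf w^*)}{ma_x}\ge-\log\sum_xp_x^*\frac{ma_x}{d_x(\mathbf w^*)}=-\log(\mathbf a^\top\mathbf w^*)\ge0 .
$$

This proves (8). ∎

**Proof of Theorem 2.** (i) The design $\mathbf w^{(t)}$ is feasible for the problem (5) that defines $\mathbf w^{(t+1)}$. Hence $\sum_xp_x(\mathbf w^{(t)})\log(w_x^{(t+1)}/w_x^{(t)})\ge0$, and the claim follows from (6).

(ii) For an optimal design $\mathbf u$, put

$$
E_t(\mathbf u):=\sum_xp_x(\mathbf u)\log\frac{u_x}{w_x^{(t)}},\qquad\Delta_t:=-\log\operatorname{eff}(\mathbf w^{(t)})\ge0 .
$$

Inequality (6) gives $E_t(\mathbf u)\ge\Delta_t$. By Proposition 1, the vector $\mathbf p(\mathbf w^{(t)})\oslash\mathbf w^{(t+1)}$ is valid. Theorem 1 with $\theta=1$ therefore gives

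$$
E_t(\mathbf u)-E_{t+1}(\mathbf u)\ge\Delta_t . \tag{14}
$$

Since $\Delta_t$ is non-increasing by (i),

$$
E_0(\mathbf u)\ge\Delta_0+\dots+\Delta_{t-1}+E_t(\mathbf u)\ge(t+1)\Delta_t ,
$$

which is (10).

If $\mathbf w^{(0)}=\mathbf R(\mathbf 1_n/n)$, Proposition 1 gives $\sum_xu_x/w_x^{(0)}\le n$. Moreover, $u_x\mathbf f(x)\mathbf f^\top(x)\preceq\mathbf M(\mathbf u)$ implies $p_x(\mathbf u)\le1/m$. Hence

$$
E_0(\mathbf u)\le\log\sum_xp_x(\mathbf u)\frac{u_x}{w_x^{(0)}}\le\log\frac nm ,
$$

which proves (11).

(iii) By compactness, the sequence has limit points, and by (ii) they are all optimal. Let $\mathbf u$ and $\mathbf v$ be two of them. The sequence $E_t(\mathbf u)$ is non-increasing by (14) and tends to zero along a subsequence, so it tends to zero.

Now pass to a subsequence converging to $\mathbf v$. If $v_x=0<u_x$ for some $x$, then $E_t(\mathbf u)$ would tend to infinity, because $\mathbb Q$ is bounded. Hence $\mathbf v$ is positive on the support of $\mathbf u$, and $\sum_xp_x(\mathbf u)\log(u_x/v_x)=0$.

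The two designs have the same information matrix and thus the same positive variance function. The last sum is therefore the Kullback–Leibler divergence between the probability vectors $\mathbf p(\mathbf u)$ and $\mathbf p(\mathbf v)$. It follows that $\mathbf p(\mathbf u)=\mathbf p(\mathbf v)$, and so $\mathbf u=\mathbf v$. ∎

**Proof of Lemma 2.** Fix $t$, and define

$$
K(\mathbf v):=\log\sum_j\rho_je^{(\mathbf A\mathbf v)_j},\qquad G(\mathbf v):=K(\mathbf v)-\sum_xq_x\log\frac{v_x}{q_x},
$$

the latter for positive $\mathbf v$. The function $K$ is convex, with gradient $\mathbf a:=\mathbf A^\top\boldsymbol\pi$, and $\mathbf g=\mathbf v\odot\mathbf a$. We show that (12) reduces $G-\inf G$ geometrically.

Put $\Lambda:=\log(k/\eta)=L/4$ and $\sigma:=\sum_xq_x=1+\eta$. Since $\eta<1/8$, we have $\Lambda>2+\log k$ and $\sigma<9/8$. Consequently $L>8$ and

$$
\tfrac54+\sigma\log k\le\tfrac98\Lambda . \tag{15}
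$$

*Bounds on the initial level set.* The entries of $\mathbf A$ are at most one, so

$$
G(\mathbf q)=K(\mathbf q)\le\log(1+\eta)+\sigma\le\tfrac54 .
$$

Let $\mathbf v$ be positive, and put $h:=\|\mathbf A\mathbf v\|_\infty$. From $\rho_j\ge\eta/k$ we get $K(\mathbf v)\ge h-\Lambda$. The columns of $\mathbf A$ sum to one, so $\sum_xv_x\le kh$. Jensen's inequality and $\log y\le y/e$ give

$$
\sum_xq_x\log\frac{v_x}{q_x}\le\sigma\log\frac{kh}\sigma\le\sigma\log k+\frac he . \tag{16}
$$

Together with (15), these bounds yield

$$
G(\mathbf q)-G(\mathbf v)\le\tfrac{17}8\Lambda-(1-1/e)h .
$$

In particular, $G(\mathbf q)-\inf G\le L$.

Suppose now that $G(\mathbf v)\le G(\mathbf q)$. The last display gives $h\le4\Lambda=L$. By (15) and (16), $K(\mathbf v)\le(9/8+4/e)\Lambda\le3\Lambda$, and hence $\pi_j\ge\rho_je^{-K(\mathbf v)}\ge e^{-L}$. Each $a_x$ is a convex combination of the numbers $\pi_j$. Therefore

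$$
G(\mathbf v)\le G(\mathbf q)\quad\text{implies}\quad\|\mathbf A\mathbf v\|_\infty\le L\ \text{ and }\ e^{-L}\le a_x\le1\ \text{ for all }x. \tag{17}
$$

*Decrease in one update.* Assume that $G(\mathbf v)\le G(\mathbf q)$, and put

$$
\xi_x:=\frac{q_x-g_x}{2L(q_x+g_x)},\qquad\chi:=\sum_x\frac{(q_x-g_x)^2}{q_x+g_x},\qquad D_j:=\sum_xA_{jx}v_x\xi_x .
$$

The updated vector has components $v_x'=v_x(1+\xi_x)$. Since $|\xi_x|\le1/(2L)$, (17) gives $|D_j|\le1/2$. The Cauchy–Schwarz inequality gives $D_j^2\le L\sum_xA_{jx}v_x\xi_x^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

$$
K(\mathbf v')-K(\mathbf v)=\log\sum_j\pi_je^{D_j}\le\sum_j\pi_j(D_j+D_j^2)\le\sum_xg_x(\xi_x+L\xi_x^2).
$$

Also $-\log(1+\xi_x)\le-\xi_x+\xi_x^2$, because $|\xi_x|\le1/2$. Hence

$$
G(\mathbf v')-G(\mathbf v)\le-\sum_x(q_x-g_x)\xi_x+L\sum_x(q_x+g_x)\xi_x^2=-\frac\chi{4L}. \tag{18}
$$

By induction, the bounds in (17) and (18) hold for all inner iterates.

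All inner iterates also satisfy $\mathbf v\ge\mathbf q/2$. If $v_x\le q_x$, then $g_x\le q_x$ and $v_x$ does not decrease. If $v_x>q_x$, then $v'_x\ge v_x/2>q_x/2$. In view of (17), we conclude that

$$
q_x/g_x\le2e^L\quad\text{for all }x. \tag{19}
$$

*Comparison of $\chi$ with the remaining gap.* Let $H(y):=y\log y-y+1$. For any positive $\mathbf u$, the convexity of $K$ gives

$$
G(\mathbf v)-G(\mathbf u)\le\sum_x\Big(g_x-a_xu_x+q_x\log\frac{u_x}{v_x}\Big)\le\sum_xg_xH(q_x/g_x),
$$

where each term has been maximized at $u_x=q_x/a_x$.

For $0<y\le3$, we have $H(y)\le(y-1)^2\le4(y-1)^2/(y+1)$. For $3\le y\le2e^L$, we have $H(y)\le y\log y\le\frac43Ly$ and $(y-1)^2/(y+1)\ge y/3$. In both ranges, $H(y)\le4L(y-1)^2/(y+1)$. By (19),

$$
G(\mathbf v)-\inf G\le4L\chi . \tag{20}
$$

*Termination.* By (18) and (20), each update multiplies $G-\inf G$ by at most $1-1/(16L^2)$. Inequality (18) also shows that $\chi\le4L(G(\mathbf v)-\inf G)$. After $i$ updates, therefore,

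$$
\chi\le4L^2e^{-i/(16L^2)} .
$$

If the test in Step 3 fails at a point $x$, then $\delta:=|g_x-q_x|>\eta q_x$, and

$$
\chi\ge\frac{\delta^2}{2q_x+\delta}>\frac{\eta^2q_x}{2+\eta}\ge\frac{\eta^3}{3n}.
$$

These two bounds are incompatible when $i\ge16L^2\log(12nL^2/\eta^3)$. The bound on $\|\mathbf A\mathbf w^{(t+1)}\|_\infty$ follows from (17). ∎

**Proof of Theorem 3.** The operation counts follow from Lemma 2 and the definitions of $L$ and $T$. It remains to bound the criterion value and the resource use of $\overline{\mathbf w}$.

When iteration $t$ ends, the vector $\mathbf a=\mathbf A^\top\boldsymbol\pi$ is valid, and

$$
(1-\eta)\,p_x(\mathbf w^{(t)})\le a_xw_x^{(t+1)}\le(1+\eta)\,q_x\quad\text{for all }x. \tag{21}
$$

Apply Theorem 1 with $\theta=1-\eta$, and sum over $t$. Lemma 2 gives $w_x^{(T)}\le\sum_j(\mathbf A\mathbf w^{(T)})_j\le kL$. Hence

$$
T\log(1-\eta)-\sum_{t=0}^{T-1}\log\operatorname{eff}(\mathbf w^{(t)})\le\sum_xp_x(\mathbf w^*)\log\frac{w_x^{(T)}}{w_x^{(0)}}\le\log(nkL)\le\eta T .
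$$

By the concavity of $\log\phi$, it follows that $\operatorname{eff}(\overline{\mathbf w})\ge(1-\eta)e^{-\eta}$.

Next, let $Z_t:=\sum_j\exp\big(\sum_{i=0}^t(\mathbf A\mathbf w^{(i)})_j\big)$, so that $\log Z_0\le1+\log k$. Let $K$ be the function from the previous proof for iteration $t$. Using $\boldsymbol\lambda\le\boldsymbol\rho$, the convexity of $K$, and (21), we get

$$
\log\frac{Z_{t+1}}{Z_t}\le K(\mathbf w^{(t+1)})\le K(\mathbf 0_n)+\mathbf a^\top\mathbf w^{(t+1)}\le\eta+(1+\eta)^2\le1+4\eta .
$$

Consequently,

$$
\|\mathbf A\overline{\mathbf w}\|_\infty\le\frac{\log Z_{T-1}}T\le1+4\eta+\frac{\log k}T\le1+5\eta .
$$

By homogeneity, $\operatorname{eff}(\widehat{\mathbf w})\ge(1-\eta)e^{-\eta}/(1+5\eta)\ge1-7\eta\ge1-\varepsilon$. ∎

**Proof of Theorem 4.** As in Proposition 1, the minimizer in (13) exists, is unique and is positive. Note that $\nabla\Psi=-r\boldsymbol\gamma$ and $\boldsymbol\gamma(\mathbf w)^\top\mathbf w=\Psi(\mathbf w)$.

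*Monotonicity.* Write $\mathbf w=\mathbf w^{(t)}$, and let $\mathbf B$ be the $n\times m$ matrix with rows $w_x\mathbf f^\top(x)\mathbf M^{-1}(\mathbf w)$. For positive $\mathbf v$, the Gauss–Markov theorem gives $\mathbf M^{-1}(\mathbf v)\preceq\mathbf B^\top\operatorname{diag}(\mathbf v)^{-1}\mathbf B$, with equality at $\mathbf v=\mathbf w$. Hence, with powers of vectors taken componentwise,

$$
\Psi(\mathbf v)\le J(\mathbf v^{-s}),\qquad\text{where}\quad J(\mathbf y):=\operatorname{tr}\big(\mathbf B^\top\operatorname{diag}(\mathbf y)^{1/s}\mathbf B\big)^r .
$$

The function $J$ is concave. For $r\le1$, this follows from the concavity of $\mathbf C\mapsto\operatorname{tr}\mathbf C^r$. For $r>1$, it follows from Epstein's theorem [10], which states that $\mathbf Y\mapsto\operatorname{tr}(\mathbf B^\top\mathbf Y^{1/r}\mathbf B)^r$ is concave on the positive definite matrices for every $\mathbf B$ and every $r\ge1$.

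At $\mathbf y=\mathbf w^{-s}$, the partial derivatives of $J$ are $(r/s)w_x^{s+1}\gamma_x(\mathbf w)$. The tangent inequality at this point gives

$$
\Psi(\mathbf v)-\Psi(\mathbf w^{(t)})\le\frac rs\big(S_t(\mathbf v)-S_t(\mathbf w^{(t)})\big).
$$

Thus $\Psi(\mathbf w^{(t)})$ is non-increasing, with some limit $\Psi_\infty$, and

$$
S_t(\mathbf w^{(t)})-S_t(\mathbf w^{(t+1)})\to0 . \tag{22}
$$

The information matrices stay in a compact set of positive definite matrices. In particular, the numbers $\gamma_x(\mathbf w^{(t)})$ stay between two positive constants.

*Convergence of the information matrices.* Put $\kappa_x:=w_x^{(t)}/w_x^{(t+1)}$ and $a_x^{(t)}:=\gamma_x(\mathbf w^{(t)})\kappa_x^{s+1}$. The optimality condition for (13) gives

$$
(\mathbf a^{(t)})^\top\mathbf u\le(\mathbf a^{(t)})^\top\mathbf w^{(t+1)}=S_t(\mathbf w^{(t+1)})\le\Psi(\mathbf w^{(t)})\quad\text{for all }\mathbf u\in\mathbb Q. \tag{23}
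$$

In particular, $s(\mathbf a^{(t)})^\top(\mathbf w^{(t)}-\mathbf w^{(t+1)})\le0$. Adding this quantity to the difference in (22), we find

$$
S_t(\mathbf w^{(t)})-S_t(\mathbf w^{(t+1)})\ge\sum_xw_x^{(t)}\gamma_x(\mathbf w^{(t)})\big[1-(s+1)\kappa_x^s+s\kappa_x^{s+1}\big].
$$

The bracket decreases strictly on $(0,1)$, vanishes at $\kappa_x=1$, and increases strictly afterwards.

Let $(\mathbf w,\mathbf v)$ be a limit point of the pairs $(\mathbf w^{(t)},\mathbf w^{(t+1)})$. By (22), $v_x=w_x$ wherever $w_x>0$, so $\mathbf v\ge\mathbf w$. Both designs have the value $\Psi_\infty$, and $\Psi$ is strictly decreasing in each weight. Hence $\mathbf v=\mathbf w$, which shows that $\mathbf w^{(t+1)}-\mathbf w^{(t)}\to\mathbf 0_n$.

Now let $\mathbf w$ be a limit point of the iterates, with support $\mathcal S$, and let $\mathbf u\in\mathbb Q$ be supported in $\mathcal S$. For $\tau\in(0,1)$, we have $S_t((1-\tau)\mathbf w^{(t)}+\tau\mathbf u)\ge S_t(\mathbf w^{(t+1)})$. Along a subsequence converging to $\mathbf w$, the terms on the left with $x\notin\mathcal S$ tend to zero. By (22),

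$$
\sum_{x\in\mathcal S}w_x\gamma_x(\mathbf w)\Big(\frac{w_x}{(1-\tau)w_x+\tau u_x}\Big)^s\ge\sum_{x\in\mathcal S}w_x\gamma_x(\mathbf w).
$$

Differentiating at $\tau=0$ yields $\boldsymbol\gamma(\mathbf w)^\top(\mathbf u-\mathbf w)\le0$. By convexity, $\mathbf w$ minimizes $\Psi$ among the feasible designs supported in $\mathcal S$.

The function $\operatorname{tr}\mathbf M^{-r}$ is strictly convex in $\mathbf M$, so $\mathbf M(\mathbf w)$ is determined by $\mathcal S$. The bounded sequence $\mathbf M(\mathbf w^{(t)})$ thus has finitely many limit points. Its increments tend to zero, so it converges. Consequently, $\boldsymbol\gamma(\mathbf w^{(t)})$ converges to a positive vector $\boldsymbol\gamma^\infty$.

*Optimality of the limit.* Suppose that $\Gamma:=(\boldsymbol\gamma^\infty)^\top\mathbf u>\Psi_\infty$ for some $\mathbf u\in\mathbb Q$, and put $\zeta_x:=u_x\gamma_x^\infty/\Gamma$. Jensen's inequality and (23) give

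$$
(s+1)\sum_x\zeta_x\log\frac{w_x^{(t+1)}}{w_x^{(t)}}=\sum_x\zeta_x\log\frac{\gamma_x^\infty}{a_x^{(t)}}+o(1)\ge\log\frac\Gamma{\Psi_\infty}+o(1).
$$

Then $\sum_x\zeta_x\log w_x^{(t)}\to\infty$, which contradicts the boundedness of $\mathbb Q$.

Every limit point $\mathbf w$ therefore satisfies $\boldsymbol\gamma(\mathbf w)^\top\mathbf u\le\Psi_\infty=\boldsymbol\gamma(\mathbf w)^\top\mathbf w$ for all $\mathbf u\in\mathbb Q$. By convexity, it minimizes $\Psi$ on $\mathbb Q$. ∎
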